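# How Much Can Asynchrony Help? A Cube-Root Law for Stragglers in Non-Convex Block-Coordinate Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous block methods let fast workers continue while a slow one is silent. It has been suggested that this makes the time to reach a second-order stationary point sublinear in the delay. We determine what can be gained for functions with Lipschitz gradient and Hessian, in high dimension $d$ and for small $\epsilon$. Each worker owns at most half of the coordinates and sees the other blocks only as it last read them. Let the delays be $\tau_1\ge\tau_2\ge\cdots$, and let the $i$ slowest workers own $k_i$ coordinates in total. We prove that, in the worst case, every randomized algorithm needs time of order

$$\max_i\ \tau_i\,\min\{k_i^{1/3}\epsilon^{-3/2},\ \epsilon^{-7/4}\}$$

to find even a first-order $\epsilon$-stationary point. This remains true if the workers may make $\exp(c\,d\epsilon^{3/2})$ evaluations of derivatives of any order within their own blocks.

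We also give an algorithm that finds an $\epsilon$-second-order stationary point with one block gradient per contact with the server. It matches the lower bound up to logarithmic factors when there are boundedly many distinct delays. For arbitrary delays and polynomial dimension it matches up to $\epsilon^{-o(1)}$. Hence the dependence on the delay is linear even for a straggler that owns one coordinate. Asynchrony beats the best synchronous method by a factor of at most order $\epsilon^{-1/4}$, and this factor is attained up to logarithms.

## 1 Introduction

In asynchronous coordinate gradient descent, each worker owns a block of coordinates. It reads the iterate from a server, computes on that copy and writes its block back, while the other workers keep updating. The aim is that a straggler should no longer set the pace.

Bornstein, Liu, Li and Huang (2022) study whether this aim is met when the goal is to escape saddle points. For their algorithm SE-ACGD they state a bound of $\tilde O(\tau^{1-2\beta}\epsilon^{-2.5})$ iterations under delay $\tau$. They interpret it as a sublinear dependence on the delay and as an advantage over synchronous methods, and they leave acceleration open. Their definition of $\beta$ forces $\tau^{1-2\beta}\ge(8/15)^2\tau$, so the stated bound is in fact linear in $\tau$. The question behind it remains: can any algorithm turn the waiting time into progress?

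There is an easy negative answer. Put a hard function inside the straggler's block, and allow it one gradient per report. This example fails in two cases where asynchrony looks most promising. First, the straggler may have a slow link and a fast processor, and can then solve its own block without communicating. Second, its block may be small. A function of one variable needs only logarithmically many evaluations (Chewi, Bubeck and Salim, 2023).

We give a lower bound that covers both cases, and an algorithm that shows it is essentially exact. The difficulty lies in the coupling between the blocks, and it is governed by the cube root of the number of slow coordinates.

**Summary of Contributions.** In the model and parameter range of Section 3, and in high dimension, we obtain the following.

**(1)** A lower bound for every profile of delays, against randomized algorithms with very large local budgets (Theorem 3).

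**(2)** A martingale bound on how fast adaptive queries reveal the resolvent of a random unitary matrix (Lemma 2). It is the source of the cube root.

**(3)** An accelerated asynchronous algorithm for second-order stationary points that nearly attains the lower bound (Theorem 4).

**(4)** The resulting worst-case gain of asynchronous over synchronous methods, up to the same factors.

## 2 Related Work

**Asynchronous Algorithms.** Sun, Hannah and Yin (2017) prove first-order convergence of asynchronous coordinate descent on non-convex functions. Wang, Shen and Zhao (2019) give second-order guarantees for asynchronous SGD. Cheung, Cole and Tao (2018) prove a lower bound for one asynchronous coordinate method on convex problems. Tyurin and Richtárik (2023) find optimal time complexities for workers that each return a full stochastic gradient. There a slow worker can be ignored, which is impossible when it owns coordinates.

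**Lower Bounds for Stationary Points.** Carmon, Duchi, Hinder and Sidford (2020, 2021) prove an $\Omega(\epsilon^{-3/2})$ bound for Hessian oracles and a deterministic $\Omega(\epsilon^{-12/7})$ bound for gradient oracles. Zhou (2026) raises the latter to $\Omega(\epsilon^{-7/4})$. Zhang et al. (2026) and Zhou, Sugiyama and Suzuki (2026) treat randomized algorithms. These results count evaluations. Ours counts exchanges, with the evaluations between them nearly free, and it depends on the block size.

We borrow the randomly rotated chain and the soft projection from Carmon et al., who build on Woodworth and Srebro (2016). From Zhou (2026) we take the idea of placing an ill-conditioned quadratic between consecutive links. Conditioning a random matrix on adaptive queries is as in Braverman et al. (2020). For convex problems, communication lower bounds are due to Arjevani and Shamir (2015), and to Chen, Luo and Zhang (2016) for partitioned features.

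**Fast Methods.** Jin, Netrapalli and Jordan (2018) reach second-order stationary points with $\tilde O(\epsilon^{-7/4})$ full gradients. Building on the lazy Hessians of Doikov, Chayti and Jaggi (2023), Adil et al. (2025) and Chen et al. (2025) reach first-order points with $\tilde O(d+d^{1/3}\epsilon^{-3/2})$ full gradients. The cube-root balance in our algorithm is theirs. We apply it separately to each group of slow coordinates, so that $k_i$ replaces $d$. To do so we use Newton-CG steps (Royer, O'Neill and Wright, 2020), recursive preconditioning (Spielman and Teng, 2014) and the idea of gradient sliding (Lan, 2016). Our hard instances have large $d$, so they do not address the optimality of $d^{1/3}$.

## 3 Problem Formulation

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $C$ and $c$ denote large and small absolute constants, which may change from line to line. We identify $\mathbb C^q$ with $\mathbb R^{2q}$.

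**Problem Setting.** We seek stationary points of $f:\mathbb R^d\to\mathbb R$. Put

$$N=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}},\qquad \kappa=\frac{L}{\sqrt{\rho\epsilon}}.$$

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, its Hessian is $\rho$-Lipschitz, and $f(0)-\inf f\le\Delta$. The parameters satisfy $C\le\kappa\le N$, that is, $\epsilon\le\min\{L^2/(C^2\rho),\ \rho\Delta/L\}$.

**Definition 1.** A point $z$ is *$\epsilon$-stationary* if $\|\nabla f(z)\|\le\epsilon$. It is *$\epsilon$-second-order stationary* if also $\nabla^2f(z)\succeq-\sqrt{\rho\epsilon}\,I$.

**Asynchronous Setting.** The coordinates are partitioned into non-empty blocks $b_1,\dots,b_W$. A server holds the iterate, initially $0$.

**(1)** Worker $i$ contacts the server at time $0$ and afterwards with gaps of at most $\tau_i$. The contact times are fixed in advance and form the *schedule*.

**(2)** At a contact, the worker and the server exchange arbitrary messages. The worker may overwrite block $b_i$, and then reads the iterate. At simultaneous contacts all writes precede all reads.

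**(3)** Until its next contact, the worker may evaluate $f$, and its derivatives of all orders with respect to $b_i$. It may do so at any points that agree outside $b_i$ with the iterate it read. The server may evaluate $f$ at its current iterate.

**(4)** At the end the server outputs a point of its choice.

A *synchronous* method waits for the slowest worker, so that all contacts are simultaneous. We order the workers so that $\tau_1\ge\dots\ge\tau_W$, and define

$$k_i=|b_1|+\dots+|b_i|,\qquad T^\star=N\max_{1\le i\le W}\ \tau_i\min\{k_i^{1/3},\sqrt\kappa\}.$$

The lower bound is proved in a more generous model with two sides.

**Definition 2.** Write $\mathbb R^d=\mathbb R^k\times\mathbb R^{d-k}$, with points $(X,Y)$. A *slice* is a set on which $X$ or $Y$ is frozen at a fixed value. In each *round*, a *slice algorithm* chooses a slice and adaptively evaluates points in it. Each evaluation returns the value and all derivatives of the restriction of $f$ to that slice.

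## 4 A Hidden Resolvent: A Coupling That Neither Side Can Invert Alone

We need a quadratic whose restriction to any slice reveals very little.

**Construction of the Coupling.** Fix integers $n\ge2$, $p\ge n^2$ and $q\ge C_0np$, where $C_0$ is a large constant. Let $U$ be a Haar-distributed unitary matrix on $\mathbb C^q$. Regard $\mathbb C^p$ as a coordinate subspace of $\mathbb C^q$, with inclusion map $E$. Put

$$\theta=\sqrt{1-1/n},\qquad R=(I-\theta U)^{-1},\qquad V=n^{-1/2}RE,$$

and note that $\|R\|\le2n$. For $x,u\in\mathbb C^q$ and $a\in\mathbb C^p$, define

$$G_U(x,u,a)=\tfrac12\|u-x\|^2+\tfrac12\|u-\theta Ux-n^{-1/2}a\|^2 .$$

This vanishes exactly when $x=u=Va$. Since $U$ is an isometry, it enters $G_U$ only through the term

$$-\theta\,\mathrm{Re}\langle u-n^{-1/2}a,\ Ux\rangle. \tag{1}$$

If $x$ is frozen, the whole restriction is therefore determined by $Ux$. If $(u,a)$ is frozen, it is determined by $U^*(u-n^{-1/2}a)$. Any amount of local work is worth at most one matrix-vector product.

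Call $U$ *good* if all singular values of $V$ lie in $[1/2,2]$.

**Lemma 1 (Conditioning).** *$U$ is good with probability at least $1/2$, and $\mathbb E\|V\|^4\le C$.*

**Guaranteeing Slow Learning.** A *query* asks for the product of $U$ or $U^*$ with a chosen vector.

**Lemma 2 (Resolvent Game).** *A player makes $t_0$ adaptive queries. It is then shown an independent uniform unit vector $a\in\mathbb C^p$ and makes $t_1$ more queries, where $t_0+t_1\le q/2$. Before each of these $t_1$ queries it names a vector $w_i$ with $\|w_i\|\le1$. Then*

$$\mathbb E\max_{i\le t_1}|\langle w_i,Va\rangle|^2\le\frac Cn\Big(1+\frac{t_0}{p}+t_1\Big).$$

**Remark.** To correlate with $Va$, the player needs about $n$ queries after seeing $a$, or about $np$ queries beforehand. A matrix of dimension about $n^3$ therefore supplies about $n^2$ tasks, each of cost $n$.

## 5 The Cube-Root Law: Overview and Complexity Results

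**Theorem 3 (Main Lower Bound).** *Let the parameters satisfy Assumption 1 and let $Q\ge2$. Suppose that no block has more than $d/2$ coordinates and that $d\ge C(\kappa^{3/2}+N\log(NQ))$. There is a schedule, periodic for each worker, with the following property. For every randomized algorithm that makes at most $Q$ evaluations and stops by time $cT^\star$, some $f$ satisfying Assumption 1 makes the output fail to be $\epsilon$-stationary with probability at least $3/4$.*

**Theorem 4 (Matching Algorithm).** *Let $f$ satisfy Assumption 1, and let $d\ge\kappa^{3/2}$, $\delta\in(0,1/2)$ and $\iota=\log(dN/\delta)$. For every integer $J\ge1$ there is an algorithm that, on every schedule and with probability at least $1-\delta$, outputs an $\epsilon$-second-order stationary point by time*

$$(C\iota)^{J+2}\,\kappa^{1/(2J)}\,T^\star .$$

*If the delays take at most $J$ distinct values, the factor $\kappa^{1/(2J)}$ can be omitted. The algorithm knows the parameters, uses exact arithmetic, and evaluates at most one block gradient per contact.*

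**Remark.** **(1)** Fix $L,\rho,\Delta$, and let $d$ and $1/\delta$ be polynomial in $1/\epsilon$. Taking $J=\lceil\sqrt{\log\kappa}\rceil$ shows that the two bounds differ by $\epsilon^{-o(1)}$ for all delay profiles.

**(2)** Theorem 3 with all delays equal to $\tau_1$ shows that synchronous methods need time $\Omega(\tau_1N\sqrt\kappa)$. Up to the factors in Theorem 4, the gain from asynchrony is thus $\tau_1N\sqrt\kappa/T^\star$, which is at most $\sqrt\kappa$. There is no gain if the slowest worker owns $\kappa^{3/2}$ coordinates or more. If it owns one coordinate and the others share a common delay, it may be $\sqrt\kappa$ times slower than they are without changing $T^\star$.

Theorem 3 follows from a statement about slices.

**Theorem 5 (Slice Lower Bound).** *Let the parameters satisfy Assumption 1. Let $k\ge1$, $Q\ge2$ and $d-k\ge C(\kappa^{3/2}+N\log(NQ))$. There is a random $f$ satisfying Assumption 1 such that every slice algorithm with at most $Q$ evaluations and at most*

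$$cN\min\{k^{1/3},\sqrt\kappa\}$$

*rounds fails to output an $\epsilon$-stationary point with probability at least $3/4$.*

**Comparison with SE-ACGD.** Bornstein et al. count one contact per iteration. Let one straggler with $k$ coordinates report every $\tau+1$ iterations, and let the other workers take turns. SE-ACGD also lets the server perturb all blocks, at most once every $\tau+1$ iterations. This adds only a bounded number of slices per report. Under the dimension condition of Theorem 5, SE-ACGD and every algorithm of Section 3 therefore need $\Omega(\tau N\min\{k^{1/3},\sqrt\kappa\})$ iterations. On this schedule, Theorem 4 gives

$$\tilde O\big(N\tau\min\{k^{1/3},\sqrt\kappa\}+NW\sqrt\kappa\big).$$

Bornstein et al. also assume a strict-saddle property, whose parameters do not enter their bound. Our functions have it for some finite parameters. In the coordinates on which they depend, they are coercive and their $\epsilon$-stationary points form a bounded set.

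**Proof Sketch.** The hard function has about $N$ stages that must be passed in order. Passing a typical stage requires one side to find $Va$ for a newly revealed $a$, which takes about $n$ rounds by Lemma 2.

After about $n^2$ stages the matrix may have been learned, so the function replaces it by a fresh one. The coupling has curvature $n^2$. A Lipschitz Hessian allows it to be switched off and on over a distance of $n^2$, which wastes only a constant fraction of the stages. The constraints $n^3\lesssim k$ and $n^2\lesssim\kappa$ give the theorem.

## 6 The Cube-Root Law: Construction and Attaining the Bound

**Building the Hard Function.** The two sides hold

$$X=(s,x)\in\mathbb R\times\mathbb C^q,\qquad Y=(s',u,a,y)\in\mathbb R\times\mathbb C^q\times\mathbb C^p\times\mathbb R^D .$$

We call $s,s'$ the *clocks* and $x,u$ the *registers*, and write $z=(x,u,a)$. The parameters $A,\nu,\lambda,m,p,q,r_y,D,c_1$ are set in Appendix A. Fix smooth functions of one variable, with bounded derivatives of orders one to three, as follows.

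- $\Lambda(0)=0$ and $0\le\Lambda'\le1$. Also $\Lambda'=0$ on $[-1,1]\cup[5,\infty)$, and $\Lambda'=1$ on $(-\infty,-2]\cup[2,4]$.
- $0\le\Phi\le6$ and $0\le\Phi'\le1$, with $\Phi'=1$ on $[-2,2]$.
- $\psi$ is nondecreasing, equals $0$ on $(-\infty,3]$, and equals $1$ on $[4,\infty)$.
- $\chi$ is nondecreasing, equals $0$ on $(-\infty,1/16]$, and equals $1$ on $[1/8,\infty)$.
- $\phi\ge0$ and $|\phi'|\le1$, with $\phi(t)=|t|$ for $|t|\ge1/8$.
- $0\le\omega\le1$, with $\omega=1$ on $[-1/4,1/4]$ and $\omega=0$ outside $(-1/2,1/2)$.

Let $\pi_r(v)=r\varphi(\|v\|/r)\,v/\|v\|$. Here $\varphi$ is smooth, $\varphi(t)=t$ for $t\le1$, $0\le\varphi'\le1$, and $\varphi$ is constant for $t\ge2$. The map $\pi_r$ is $1$-Lipschitz, is the identity on the ball of radius $r$, and has norm at most $2r$. For $i\le3$ its $i$th derivative is at most $Cr^{1-i}$ in every dimension.

There are $K$ stages, where $K$ is a multiple of $2m$. For $e=1,\dots,K/(2m)$, *epoch* $e$ has centre $o_e=(2e-1)m$ and weight $\sigma_e(s)=\omega((s-o_e)/2m)$. At most one weight is nonzero at any $s$. Stage $j$ is *active* in epoch $e$ if $|j-o_e|\le m/4$, and all other stages are *idle*. Each epoch has between $m/2$ and $m$ active stages.

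Draw the following independently:

- for each epoch, a Haar unitary $U_e$ conditioned to be good, with associated matrix $V_e$;
- for each active stage, a uniform unit vector $a_j\in\mathbb C^p$;
- a uniform orthonormal system $\xi_1,\dots,\xi_K$ in $\mathbb R^D$.

For stage $j$ active in epoch $e$, put

$$v_j=n^{-1/2}\sum_{i<20n}\theta^iU_e^ia_j,\qquad g_j(w)=\chi\big(\mathrm{Re}\langle v_j,\pi_3(w)\rangle\big).$$

For idle $j$, put $a_j=0$ and $g_j\equiv1$. The *locks* are $l_j=\langle\xi_j,\pi_{r_y}(y)\rangle$. Write $\psi_j=\psi(l_j)$ and $\psi_0=1$, and define

$$\Gamma_j=\psi_{j-1}\,\omega(s-j)g_j(x)\,\omega(s'-j)g_j(u),$$

$$h(t)=\phi(t-1)+\sum_{j=1}^K\psi_j\big[\phi(t-j-1)-\phi(t-j)-1\big].$$

The hard function $F$ is the sum of five terms:

$$\begin{aligned}
F_{\rm lock}&=\tfrac\lambda2\|y\|^2-\sum_{j=1}^K\Lambda(l_j)-\sum_{j=2}^K\psi_j\Phi(l_{j-1}),\\
F_{\rm clock}&=A\,h(s)+A\,h(s'),\\
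F_{\rm hint}&=\tfrac12\|a\|^2-\sum_{j=1}^K\psi_{j-1}\,\omega(s'-j)\,\Phi(\mathrm{Re}\langle a_j,a\rangle),\\
F_{\rm spring}&=\tfrac\lambda2\|z\|^2+n^2\sum_e\sigma_e(s)\sigma_e(s')\,G_{U_e}(\pi_m(z)),\\
F_{\rm gate}&=-\nu\sum_{j=1}^K\Gamma_j\Phi(l_j).
\end{aligned}$$

Both clocks are drawn to the first lock $j$ that is still off. The hint then draws $a$ to $a_j$, and the spring draws both registers to $V_ea_j$. This opens the gate, which pushes lock $j$ on.

The *plain version* of $F$ has no variable $z$, no hint term and no spring term. All its stages are idle, $K\ge1$ is arbitrary, and we set $n=1$. It needs only one coordinate in $X$. The next three lemmas hold for both versions.

**Lemma 6 (Regularity).** *We have $\|\nabla^2F\|\le Cn^2$, $\|\nabla^3F\|\le C$ and $F(0)-\inf F\le CK$.*

**Lemma 7 (No Early Stationary Point).** *If $\|\nabla F\|\le\lambda$ at a point, then $l_K>4$ there.*

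**Lemma 8 (Slow Progress).** *If a slice algorithm uses at most $c_1nK/16$ rounds and $Q$ evaluations on $F$, then its output satisfies $|l_K|<1$ with probability at least $3/4$.*

**Attaining the Bound.** The algorithm takes steps of length $r=\gamma/\rho$, where $\gamma=\sqrt{\rho\epsilon}/5$. It splits the workers into $G$ consecutive groups, slowest first, as specified in Appendix D. Let $S_j$ be the set of coordinates of the first $j$ groups. Let $\Pi_j$ be the projection onto the remaining coordinates, with $\Pi_0=I$.

For $1\le j<G$, the $j$th *panel* of a symmetric matrix $M$ is

$$\mathcal B_j(M)=\Pi_{j-1}M\Pi_{j-1}-\Pi_jM\Pi_j .$$

The server stores $\mathcal B_j(H^{(j)})$, where $H^{(j)}$ is the Hessian at the last refresh of that panel. It refreshes the panel every $m_j=\lceil|S_j|^{2/3}\rceil$ steps. With $H$ the current Hessian, define for $0\le j<G$

$$H_j=\Pi_jH\Pi_j+\sum_{i=1}^j\mathcal B_i(H^{(i)}),\qquad \ell_j=\gamma\Big(1+2\sum_{i=1}^jm_i\Big).$$

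Put $H_G=0$, $\ell_G=\max\{L,\ell_{G-1}\}$, and $M_j=H_j+5\ell_jI$ for all $j\le G$. A product with $H_j$ does not involve the first $j$ groups.

> **Algorithm 1** (one step from the point $z$)
>
> 1. Obtain $g=\nabla f(z)$ and refresh the panels that are due. Set $P_G=(5\ell_G)^{-1/2}I$.
> 2. For $j=G-1,\dots,0$:
>    - Let $A_j=P_{j+1}^\top(H_j+3\ell_jI)P_{j+1}$ and draw a uniform unit vector $\xi$. Let $w$ be the normalization of $P_{j+1}\mathsf T_j(I-A_j/3)\xi$.
>    - If $w^\top H_jw<-\frac52\ell_j$, choose the sign of $w$ so that $g^\top w\le0$, move to $z+rw$, and end the step.
>    - Otherwise set $P_j=P_{j+1}\,\mathsf p_j(P_{j+1}^\top M_jP_{j+1})$.
> 3. Starting from $v=0$, repeat $v\leftarrow v-P_0P_0^\top(M_0v+g)$ for $\lceil C\iota\rceil$ iterations.
> 4. If $\|v\|\le r$, output $z+v$. Otherwise move to $z+rv/\|v\|$.

Here $\mathsf T_j$ is a Chebyshev polynomial, and $\mathsf p_j(t)$ approximates a multiple of $t^{-1/2}$. The matrices $P_j$ are applied recursively and are never formed. Call level $j$ *valid* if $M_j\succeq\ell_jI$ and $\frac12I\preceq P_j^\top M_jP_j\preceq I$.

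**Lemma 9 (Refinement).** *Let $\delta'=\delta/(376NG)$. The polynomials $\mathsf T_j$ and $\mathsf p_j$ can be chosen of degree at most $D_j=C\iota\sqrt{\ell_{j+1}/\ell_j}$ so that the following holds. If level $j+1$ is valid, then with probability at least $1-\delta'$ either $w^\top H_jw<-3\ell_j$ or level $j$ is valid.*

## 7 Conclusion

When workers own their coordinates, the worst-case cost of a straggler is linear in its delay. The coefficient grows as the cube root of the number of slow coordinates, until it reaches the synchronous rate. Local computation and local higher derivatives do not change its order, up to the factors in Theorem 4.

Ownership is essential to the lower bound. A worker that could evaluate $f$ at arbitrary values of another block could imitate its owner by finite differences. We leave open the logarithmic factors, the subpolynomial gap for many distinct delays, and the case of small total dimension.

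# Appendix

## A Parameters and Inequalities

The parameters of $F$ are fixed in the following order.

1. $A=12\|\omega'\|_\infty+3$.
2. $\nu\le1$ is a small absolute constant, and $\lambda=\nu/6$.
3. $m=C_1n^2$, where $C_1$ is a multiple of $4$ that is large in terms of $\lambda$.
4. $c_1$ is the reciprocal of a large integer. We take $p=m/c_1$ and $q=C_0np$, with $C_0\ge44$ an integer. Except in the plain version we require $n\ge1/c_1$.
5. $r_y=C_2\sqrt K$, with $C_2$ large in terms of $\lambda$. Then $D=\lceil C_3K\log(KQ)\rceil$, with $C_3$ large in terms of $C_2$.

We use three standard facts.

**(P) Poincaré inequality.** For a smooth function $\varsigma$ of a Haar unitary matrix on $\mathbb C^q$, we have $\mathrm{Var}\,\varsigma\le(C/q)\,\mathbb E\|\nabla\varsigma\|_F^2$. This follows from the log-Sobolev inequality of Meckes and Meckes (2013).

**(S) Concentration on the sphere** (Ledoux, 2001). Let $\varsigma\ge0$ be a $1$-Lipschitz function of a uniform unit vector $\xi\in\mathbb R^D$. Then $\Pr(|\varsigma-(\mathbb E\varsigma^2)^{1/2}|\ge t)\le Ce^{-cDt^2}$. Also $\Pr(|\langle\xi,v\rangle|\ge t\|v\|)\le2e^{-Dt^2/2}$ for fixed $v\ne0$.

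**(B) Bernstein's theorem** (Trefethen, 2013, Theorem 8.2). Suppose a function is analytic and bounded by $M$ in the Bernstein ellipse of parameter $\varrho>1$ around an interval. Then some polynomial of degree $D$ approximates it on the interval within $2M\varrho^{-D}/(\varrho-1)$.

## B Detailed Proofs for the Hidden Resolvent

For any matrix $B$ with $\|B\|\le1$, the resolvent $R_B=(I-\theta B)^{-1}$ satisfies

$$R_B+R_B^*-I=R_B^*(I-\theta^2B^*B)R_B=R_B(I-\theta^2BB^*)R_B^*. \tag{2}$$

Put $\mathcal P=R+R^*-I$ and $\alpha=\mathrm{tr}\,\mathcal P/q$. By (2), $\mathcal P=R^*R/n$ and $V^*V=E^*\mathcal PE$. The law of $U$ is invariant under multiplication by a phase, so $\mathbb ER=I$. Hence $\mathbb E\mathcal P=I$ and $\mathbb E\alpha=1$.

**Proof of Lemma 1.** The gradient of $\mathrm{tr}\,R$ has norm at most $\|R^2\|_F\le4n^2\sqrt q$. By (P), $\mathrm{Var}\,\alpha\le Cn^4/q^2\le C/C_0^2$.

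Condition on the eigenvalues of $U$, which determine $\alpha$. By conjugation invariance, for a fixed unit $a$, the norm $\|Va\|$ is distributed as the norm of a fixed matrix applied to a uniform unit vector in $\mathbb C^q$. This function is $2\sqrt n$-Lipschitz and has mean square $\alpha$.

Take a $\frac1{10}$-net of the unit sphere of $\mathbb C^p$ with at most $21^{2p}$ points. Let $Z$ be the maximum of $\big|\|Va\|-\sqrt\alpha\big|$ over the net. By (S) and a union bound, $\mathbb EZ^4\le C(np/q)^2\le C/C_0^2$. Passing from the net to the sphere gives

$$\|V\|\le\tfrac{10}{9}(\sqrt\alpha+Z),\qquad \sigma_{\min}(V)\ge\sqrt\alpha-Z-\tfrac1{10}\|V\|.$$

Both claims follow when $C_0$ is large. ∎

**Proof of Lemma 2.** We may assume that the player is deterministic. After $t$ queries, $U$ is known on a subspace $\mathcal D_t$, with image $\mathcal R_t$. We may also assume that each query is a unit vector orthogonal to $\mathcal D_t$ (for $U$) or to $\mathcal R_t$ (for $U^*$). Then $\dim\mathcal D_t=t$.

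Let $\mathcal F_t$ be the player's information, including $a$ once it is shown. Write $\Pi_{\mathcal S}$ for the projection onto a subspace $\mathcal S$, and put $B_t=U\Pi_{\mathcal D_t}$. By invariance of Haar measure and induction on $t$, given $\mathcal F_t$ the matrix $U-B_t$ is a Haar isometry from $\mathcal D_t^\perp$ onto $\mathcal R_t^\perp$.

*The martingale.* The conditional law of $U-B_t$ is invariant under phases. The map $\zeta\mapsto(I-\theta B_t-\theta\zeta(U-B_t))^{-1}$ is holomorphic near the closed unit disc. The mean value property therefore gives

$$R_t:=(I-\theta B_t)^{-1}=\mathbb E[R\mid\mathcal F_t].$$

In particular, $R_t+R_t^*-I=\mathbb E[\mathcal P\mid\mathcal F_t]$. Put $\alpha_t=\mathbb E[\alpha\mid\mathcal F_t]$ and $\alpha_t'=\mathbb E[\|V\|^2\mid\mathcal F_t]$. We have $I-\theta^2B_t^*B_t\succeq\Pi_{\mathcal D_t^\perp}$ and $I-\theta^2B_tB_t^*\succeq\Pi_{\mathcal R_t^\perp}$. So (2) yields

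$$\|\Pi_{\mathcal D_t^\perp}R_tE\|^2\le\alpha_t',\qquad \|R_t\Pi_{\mathcal R_t^\perp}\|_F^2\le q\alpha_t. \tag{3}$$

For a unit vector $v\perp\mathcal R_t$, the sum $R_tv=v+\theta B_tR_tv$ is orthogonal. Thus $\|R_tv\|^2=1+\theta^2\|\Pi_{\mathcal D_t}R_tv\|^2$, which implies

$$\|R_tv\|^2\le n,\qquad \|\Pi_{\mathcal D_t^\perp}R_tv\|\le1. \tag{4}$$

*One query.* We have $B_{t+1}=B_t+vw^*$ for unit vectors $v\perp\mathcal R_t$ and $w\perp\mathcal D_t$. One of them is chosen by the player. The other is uniform in a space of dimension at least $q/2$. By the Sherman–Morrison formula,

$$R_{t+1}-R_t=\frac{\theta\,R_tv\,w^*R_t}{1-\theta\,w^*R_tv}.$$

By (4), $w^*R_tv$ is the inner product of the uniform vector with a fixed vector of norm at most $1$. By (S), its modulus exceeds $1/2$ with probability at most $Ce^{-cq}$. On that event we use $\|R_{t+1}-R_t\|_F\le4n$, which holds because the difference has rank one. This event contributes at most $Cn^2e^{-cq}\le C$ to the second moment.

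Off that event,

$$\|(R_{t+1}-R_t)E\|_F^2\le4\|R_tv\|^2\,\|w^*R_tE\|^2 .$$

If $v$ is the uniform vector, (3) bounds the conditional mean of the right side by $8\alpha_t\alpha_t'$. If $w$ is the uniform vector, (3) and (4) bound it by $8np\,\alpha_t'/q\le8\alpha_t'$. Jensen's inequality, Cauchy–Schwarz and the moment bounds from the proof of Lemma 1 now give

$$\mathbb E\|(R_{t+1}-R_t)E\|_F^2\le C. \tag{5}$$

*The known part.* Martingale increments are orthogonal, and $a$ is independent of $R_{t_0}$. Hence

$$\mathbb E\|R_{t_0}a\|^2=\frac{\mathbb E\|R_{t_0}E\|_F^2}{p}\le1+\frac{Ct_0}{p}.$$

For $t\ge t_0$, the vector $R_ta$ is a martingale whose increments are bounded through (5). Doob's inequality gives

$$\mathbb E\max_{t_0\le t\le t_0+t_1}\|R_ta\|^2\le C(1+t_0/p+t_1).$$

*The unknown part.* Let $w_i$ be named at time $t$. Given $\mathcal F_t$, the variable $w_i^*Ra$ has mean $w_i^*R_ta$. Its gradient in $U$ has norm at most $\|R^*w_i\|\|Ra\|\le2n\|Ra\|$. Moreover $\mathbb E\|Ra\|^2=n$. Applying (P) to the Haar isometry $U-B_t$ gives

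$$\mathbb E|w_i^*(R-R_t)a|^2\le Cn^3/q\le C .$$

Sum this over the $t_1$ named vectors, add the known part, and divide by $n$. ∎

## C Detailed Proof of the Main Lower Bound

For an active stage, $v_j=(I-\theta^{20n}U_e^{20n})V_ea_j$. If $U_e$ is good, then $\|v_j-V_ea_j\|\le2e^{-10}<10^{-4}$ and $\|V_ea_j\|\in[1/2,2]$. Consequently

$$\|w-V_ea_j\|\le\tfrac1{40}\ \Longrightarrow\ g_j(w)=1, \tag{6}$$

$$g_j(w)>0\ \Longrightarrow\ |\langle\pi_3(w)/6,\ V_ea_j\rangle|\ge\tfrac1{100}. \tag{7}$$

### C.1 Proof of Regularity

**Proof of Lemma 6.** Set aside the three terms $\frac\lambda2\|y\|^2$, $\frac\lambda2\|z\|^2$ and $\frac12\|a\|^2$, whose Hessians are constant and bounded. Treat $l_1,\dots,l_K$ as free variables for now.

Each lock summand involves at most two neighbouring locks. Each bracket in $h$ lies in $[-2,0]$, and at most two brackets are not locally constant at any $t$. In the hint and gate sums, at most one summand has a nonzero value or derivative at any point. All these terms therefore have second and third derivatives of norm at most $C$. Their first derivative in each $l_j$ is at most a constant that does not depend on $\lambda$.

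Their gradient in $(l_1,\dots,l_K)$ thus has norm at most $C\sqrt K$. The second and third derivatives of $\pi_{r_y}$ are at most $C/\sqrt K$. By the chain rule, the bounds survive the substitution $l_j=\langle\xi_j,\pi_{r_y}(y)\rangle$.

The spring sum equals $n^2m^2\hat G(s/m,s'/m,z/m)$, where $\hat G$ has derivatives up to order three bounded by $C$. Its second derivative is at most $Cn^2$, and its third is at most $Cn^2/m\le C$.

Finally, $F(0)=2A$, and each of the five terms is at least $-CK$. ∎

### C.2 Proof That There Is No Early Stationary Point

**Proof of Lemma 7.** Suppose that $\|\nabla F\|\le\lambda$ and $l_K\le4$.

*The locks.* We have $\|\nabla_yF\|\ge\lambda\|y\|-C\sqrt K$. By the choice of $C_2$ this forces $\|y\|<r_y$, so $l_j=\langle\xi_j,y\rangle$ near the point.

Apart from $\frac\lambda2\|y\|^2$, every summand of $F$ is nonincreasing in every $l_j$. Put $\psi_{K+1}=0$. Whenever $l_j\le4$,

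$$-\lambda\le\langle\xi_j,\nabla_yF\rangle\le4\lambda-\Lambda'(l_j)-(\psi_{j+1}+\nu\Gamma_j)\Phi'(l_j).$$

Since $5\lambda<\nu\le1$, each lock is either *on*, meaning $l_j>4$, or *off*, meaning $|l_j|<2$. An off lock also has $\psi_{j+1}<1$ and $\Gamma_j<1$. So there is an index $j\le K$ such that the locks before $j$ are on and all the others are off. We will show that $\Gamma_j=1$, which is a contradiction.

*The size of $z$.* The function $G_U(\pi_m(z))$ is nondecreasing along rays from the origin. The hint and gate sums have gradient in $z$ at most $C$. Hence $\langle z,\nabla_zF\rangle\ge\lambda\|z\|^2-C\|z\|$, and so $\|z\|\le C/\lambda$.

By the choice of $C_1$, it follows that $\|z\|<m$. It also follows that the derivative of $F_{\rm spring}$ in either clock is at most $Cn^2\|z\|^2/m\le1$ in absolute value.

*The clocks.* The sum in $h$ telescopes to $h(t)=\phi(t-j)-(j-1)$. If a clock is at distance at least $1/8$ from $j$, then $F_{\rm clock}$ has derivative $\pm A$ in that clock. The other terms contribute at most $12\|\omega'\|_\infty+1=A-2$, so this is impossible. Both clocks are therefore within $1/8$ of $j$. If $j$ is idle, we already have $\Gamma_j=1$.

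*The registers.* Let $j$ be active in epoch $e$, so that $\sigma_e(s)=\sigma_e(s')=1$. Let $\zeta\in[0,1]$ be the value of $\Phi'(\mathrm{Re}\langle a_j,a\rangle)$ at our point. Holding $\zeta$ fixed, define

$$\mathcal C(z)=n^2G_{U_e}(z)+\tfrac12\|a-\zeta a_j\|^2 .$$

This quadratic is minimized at $z^*=\zeta(V_ea_j,V_ea_j,a_j)$, and $\|z^*\|\le3$.

It is also strongly convex with an absolute constant $c$. To see this, put $e_1=u-x$ and $e_2=u-\theta U_ex-n^{-1/2}a$. Then

$$x=V_ea+(I-\theta U_e)^{-1}(e_2-e_1),\qquad u=x+e_1 .$$

Since $U_e$ is good, $\|z\|^2\le C(\|a\|^2+n^2G_{U_e}(z))$ for all $z$.

At our point, $\nabla_zF=\nabla\mathcal C(z)+\lambda z+\nabla_zF_{\rm gate}$, and $\|\nabla_zF_{\rm gate}\|\le C\nu$. Taking the inner product with $z-z^*$ gives

$$c\|z-z^*\|\le\lambda+3\lambda+C\nu .$$

For $\nu$ small, $\|z-z^*\|\le1/40$. Then $|\langle a_j,a\rangle|\le2$, so $\zeta=1$. By (6), $g_j(x)=g_j(u)=1$, and hence $\Gamma_j=1$. ∎

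### C.3 Proof of Slow Progress

**Proof of Lemma 8.** Fix the algorithm's random seed. We run the algorithm against a simulation that keeps a *level* $j$, initially $0$. Let $F^{[j]}$ be $F$ with $l_i$ replaced by $0$ for all $i>j$. In each round, let $\bar s$ and $\bar w$ be the clock and the register of the frozen side. The simulation does three things.

1. If $\sigma_e(\bar s)>0$ for some $e$, the round *visits* epoch $e$. The simulation computes the one product with $U_e$ or $U_e^*$ that determines (1) on the slice.
2. If $j<K$ and $\omega(\bar s-j-1)\,g_{j+1}(\bar w)>0$, the level increases by one.
3. It answers all evaluations of the round from $F^{[j]}$, where $j$ is now the current level.

In step 3, the coefficient $\Gamma_{j+1}$ vanishes on the whole slice. Indeed, either the test in step 2 failed, or it succeeded and $\omega(\bar s-j)>0$, which forces $\omega(\bar s-j-1)=0$.

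The hint and gate summands of index at least $j+2$ vanish in $F^{[j]}$. Also, $\pi_m(z)$ is a known scalar multiple of $z$. So the answers are determined by $\xi_1,\dots,\xi_j$, by $v_1,\dots,v_j$, by $a_1,\dots,a_{j+1}$, and by the product from step 1.

*The simulation is faithful.* Suppose an evaluated point has $|l_i|<1$ for all $i>j$. Near that point, $\Lambda(l_i)=\psi_i=0$ for these $i$. Each $\Phi(l_i)$ with $i>j$ is multiplied only by $\psi_{i+1}$ or $\Gamma_i$, and both vanish on the slice near the point. So $F=F^{[j]}$ there.

Given the simulated history, each $\xi_i$ with $i>j$ is a uniform unit vector orthogonal to $\xi_1,\dots,\xi_j$. By (S), any chosen point has $|l_i|\ge1$ with probability at most $2\exp(-(D-K)/(8r_y^2))$. Take a union bound over $i$, the $Q$ evaluations and the output. With probability at least $7/8$, the real and simulated runs coincide, and the output has $|l_i|<1$ for all $i$ above the final level.

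It remains to show that the level reaches $K$ with probability at most $1/8$. In the plain version it never does, because there are fewer than $K$ rounds.

*Cheap stages are rare.* Stage $j$ *starts* when the level becomes $j-1$. Call an active stage $j$ of epoch $e$ *cheap* if both of the following hold:

- at its start, at most $nm$ rounds have visited $e$;
- the level becomes $j$ within the next $c_1n$ rounds.

We bound the probability of this event by Lemma 2. Let $U_e$ be an unconditioned Haar matrix for the moment. The player draws all other data itself, except $a_j$. It computes $v_i$ for the active stages $i<j$ of epoch $e$, using at most $20nm$ queries. It then runs the simulation until stage $j$ starts, spending one query per visit to $e$. It gives up if the stage never starts or if more than $nm$ visits are needed. Up to this point, $a_j$ has not been used.

The player pads its queries to $t_0=21nm$ and receives $a=a_j$. It then simulates $t_1=\lfloor c_1n\rfloor$ more rounds as if the test in step 2 always failed. In each round it names $\pi_3(\bar w)/6$ and makes one query. Note that $t_0+t_1\le22nm\le q/2$.

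If $U_e$ is good and stage $j$ is cheap, then by (7) some named vector has inner product at least $1/100$ in modulus with $V_ea_j$. By Lemma 2 and Markov's inequality, this has probability at most

$$\frac Cn\,(1+21c_1n+c_1n)\le Cc_1 .$$

By Lemma 1, conditioning $U_e$ to be good at most doubles this bound. For $c_1$ small, each active stage is thus cheap with probability at most $1/64$.

*Counting.* Suppose that the level reaches $K$ within $c_1nK/16$ rounds. At most $K/16$ stages last more than $c_1n$ rounds. At most $K/(16m)$ epochs are visited more than $nm$ times, and these contain at most $K/16$ active stages. There are at least $K/4$ active stages, so at least $K/8$ are cheap.

The expected number of cheap stages is at most $K/64$. By Markov's inequality, the level reaches $K$ with probability at most $1/8$. ∎

### C.4 Proofs of Theorems 5 and 3

**Proof of Theorem 5.** Let $C_4$ be the constant in Lemma 6. Put

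$$\eta=\sqrt{\frac{C_4\epsilon}{\lambda\rho}},\qquad f(\cdot)=\frac{\rho\eta^3}{C_4}\,F(\cdot/\eta).$$

The Hessian of $f$ is $\rho$-Lipschitz, and its gradient is $Cn^2\sqrt{\rho\epsilon}$-Lipschitz. Its initial gap is at most $CK\epsilon^{3/2}/\sqrt\rho$. The condition $\|\nabla f\|\le\epsilon$ is equivalent to $\|\nabla F\|\le\lambda$ at the corresponding point.

Take $n=\lfloor c\min\{k^{1/3},\sqrt\kappa\}\rfloor$ with $c$ small. If $n<1/c_1$, use the plain version instead. In that case $\min\{k^{1/3},\sqrt\kappa\}\le C$. In both cases $f$ has an $L$-Lipschitz gradient, because $\kappa\ge C$.

Since $m=C_1n^2$ and $\kappa\le N$, we can choose $K=\Theta(N)$, divisible by $2m$ where required, so that the gap is at most $\Delta$. The variable $X$ needs $1+2q\le Cn^3\le k$ real coordinates, or one in the plain version. The variable $Y$ needs at most $1+2q+2p+D\le d-k$. Let $f$ be constant in any unused coordinates. Lemmas 7 and 8 complete the proof. ∎

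**Proof of Theorem 3.** Let $i'$ be the first index with $k_{i'}\ge d/4$. Then $\kappa^{3/2}\le k_{i'}\le3d/4$. So the maximum in $T^\star$ is attained at some $i\le i'$, and this $i$ satisfies $d-k_i\ge d/4$.

Let $X$ consist of the blocks $b_1,\dots,b_i$. Workers $1,\dots,i$ contact the server exactly at the multiples of $\tau_i$. Every other worker does so at the multiples of its own delay.

A worker learns nothing from the others between its contacts. We may therefore regard its evaluations as made immediately after its latest contact. In a window $[t\tau_i,(t+1)\tau_i)$, the first $i$ workers evaluate on one slice, with $Y$ frozen at the value they all read. All other evaluations in the window have $X$ frozen at its value just after time $t\tau_i$.

An algorithm that stops by time $T$ is thus a slice algorithm with at most $2(T/\tau_i+1)$ rounds. Apply Theorem 5 with $k=k_i$, and fix a realization of $f$ by averaging. ∎

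## D Detailed Proof of the Upper Bound

Each step moves the iterate by $r$, so $\|H-H^{(i)}\|\le\rho rm_i=\gamma m_i$. We also have $\|\mathcal B_i(M)\|\le2\|M\|$ and $H=\Pi_jH\Pi_j+\sum_{i\le j}\mathcal B_i(H)$. Hence

$$\|H-H_j\|\le\ell_j\quad(0\le j\le G),\qquad H_0=H,\qquad \gamma=\ell_0\le\dots\le\ell_G .$$

Level $G$ is valid by definition. We first assume that Hessian-vector products are exact.

**Proof of Lemma 9.** Write $\ell=\ell_j$, $\ell'=\ell_{j+1}$, $P=P_{j+1}$ and $M'=M_{j+1}$. Since $\|H_j-H_{j+1}\|\le2\ell'$ and $M'\succeq\ell'I$, for every $t\in[0,5]$ we have

$$-6M'\preceq M'-7\ell'I\preceq H_j+t\ell I\preceq M'+2\ell'I\preceq3M'. \tag{8}$$

In particular, $\|A_j\|\le6$.

*Case 1: $\lambda_{\min}(H_j)\le-4\ell$.* Write a corresponding unit eigenvector as $Pv_0$. By validity and (8),

$$\|v_0\|^2\le2(Pv_0)^\top M'(Pv_0)\le14\ell',\qquad v_0^\top A_jv_0\le-\ell .$$

So $A_j$ has an eigenvalue at most $-\mu$, where $\mu=\ell/(14\ell')$.

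The Chebyshev polynomial $\mathsf T_j(1-t/3)$ of degree $D'$ is bounded by $1$ for $t\in[0,6]$. For $t\le-\mu$ it is at least $\frac12(1+\sqrt{2\mu/3})^{D'}$. With probability at least $1-\delta'$, the component of $\xi$ along the bottom eigenvector of $A_j$ is at least $\delta'/\sqrt d$ in modulus. For $D'=O(\iota/\sqrt\mu)$, the vector $v=\mathsf T_j(I-A_j/3)\xi$ then satisfies $v^\top A_jv\le-1$. This gives $w^\top H_jw<-3\ell$.

*Case 2: $\lambda_{\min}(H_j)>-4\ell$.* Now $M_j\succeq\ell I$. By (8),

$$\frac{\ell}{8\ell'}M'\preceq M_j\preceq3M'.$$

So $P^\top M_jP$ has its spectrum in $[\mu',3]$, where $\mu'=\ell/(16\ell')$.

Consider the Bernstein ellipse of this interval that passes through $\mu'/2$. Its parameter is $1+\Omega(\sqrt{\mu'})$, and $|t^{-1/2}|\le\sqrt{2/\mu'}$ inside it. By (B), some $\mathsf p_j$ of degree $O(\iota/\sqrt{\mu'})$ is within $1/20$ of $0.85\,t^{-1/2}$ on $[\mu',3]$. Then $\frac12\le t\,\mathsf p_j(t)^2\le1$ there, so level $j$ is valid. ∎

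**Proof of Theorem 4.**

*Progress.* Assume that the conclusion of Lemma 9 holds in every call.

If the test in line 2 succeeds, then $w^\top Hw\le-\gamma$. The step lowers $f$ by at least $\gamma r^2/2-\rho r^3/6=\gamma r^2/3$.

Otherwise level $0$ is valid, so $H\succeq-4\gamma I$. Each iteration in line 3 at least halves the error in the $M_0$-norm. We have $\gamma I\preceq M_0\preceq C\kappa\gamma I$. As long as $f$ has not increased, we also have $\|g\|\le\sqrt{2L\Delta}=25\sqrt{2\kappa N}\,\gamma r$. So the final residual $M_0v+g$ has norm at most $\gamma r/2$. Below we use only that it is at most $\gamma r$.

If $\|v\|\le r$, then

$$\|\nabla f(z+v)\|\le\gamma r+5\gamma r+\rho r^2/2\le\epsilon,\qquad \nabla^2f(z+v)\succeq-5\gamma I=-\sqrt{\rho\epsilon}\,I .$$

So the output is correct.

If $\|v\|>r$, put $\bar v=rv/\|v\|$. Then $g^\top\bar v\le-\bar v^\top M_0\bar v+\gamma r^2$. Therefore

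$$f(z+\bar v)-f(z)\le-\tfrac12\bar v^\top M_0\bar v+\gamma r^2-\tfrac52\gamma r^2+\tfrac16\gamma r^2\le-\gamma r^2 .$$

Since $\gamma r^2=\epsilon^{3/2}/(125\sqrt\rho)$, there are at most $376N$ steps. A union bound over the calls of Lemma 9 gives failure probability at most $\delta$.

*The groups.* Let the last group consist of all workers with $k_i\ge\kappa^{3/2}$. It is non-empty because $d\ge\kappa^{3/2}$. Group the remaining workers by the interval $[\kappa^{(b-1)/2J},\kappa^{b/2J})$, $1\le b\le J$, that contains $k_i^{1/3}$. If there are at most $J$ distinct delays, group them by delay instead. Discard empty groups, so that $G\le J+1$.

Let $t_j$ be the largest delay in group $j$, and let $\mu_j=\min\{|S_j|^{1/3},\sqrt\kappa\}$. Then $\ell_j/\gamma\le CG\mu_j^2$, and

$$Nt_j\mu_j\le\kappa^{1/(2J)}\,T^\star . \tag{9}$$

With grouping by delay, (9) holds without the factor $\kappa^{1/(2J)}$.

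*Products.* For a unit vector $v=\Pi_jv$ and an increment $\eta>0$, replace $\Pi_jH\Pi_jv$ by

$$\Pi_j\big(\nabla f(z+\eta v)-g\big)/\eta .$$

The error is at most $\rho\eta/2$. The workers outside the first $j$ groups write their blocks, read the iterate, report one block gradient, and restore their blocks. This takes time at most $4t_{j+1}$, and the first $j$ groups are not involved.

Each computed vector arises from a bounded number of products and linear combinations, and from normalizations. In Case 1 of Lemma 9, the vector normalized in line 2 is bounded away from zero, because $v^\top A_jv\le-1$. The errors that matter therefore tend to zero uniformly as $\eta\to0$. The test in line 2 has a margin of $\ell_j/2$ on both sides, and the residual has a margin of $\gamma r/2$. So the progress argument holds for a sufficiently small $\eta$, fixed in advance from the parameters.

*Time.* One application of $P_j$ or $P_j^\top$ uses at most $D_j$ products with $H_j$. It also uses at most $3D_j$ applications of $P_{j+1}$ or $P_{j+1}^\top$. The test at level $j$ costs at most twice as much, and line 3 uses $O(\iota)$ applications of $P_0$ and $P_0^\top$. By induction on $j$, one step uses at most

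$$(C\iota)^{j+2}\sqrt{\ell_{j+1}/\gamma}\le(C\iota)^{j+2}\sqrt{CG}\,\mu_{j+1}$$

products with $H_j$. Each takes time $O(t_{j+1})$. Moving the iterate and obtaining $g$ takes time $O(t_1)$.

By symmetry of the Hessian, panel $j$ is determined by at most $|S_j|$ products with $\Pi_{j-1}H\Pi_{j-1}$. All its refreshes together take time at most

$$C(N/m_j+1)\,|S_j|\,t_j\le CNt_j\mu_j ,$$

because $|S_j|^{2/3}\le\kappa\le N$ for $j<G$.

The total time is at most $(C\iota)^{G+1}N\sum_{j=1}^Gt_j\mu_j$. Together with (9) and $G\le J+1$, this proves the theorem. ∎
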